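# Trap-Free Corridor Planning for Analytic Single-Input Nonlinear Systems in Normal Form: A Complete Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—Successive convexification usually guarantees only a stationary trajectory, which may violate the constraints even when the mission is feasible. We determine exactly when this cannot happen for time-invariant real-analytic systems $y^{(n)}=a+bu$, where $a$ and $b>0$ depend on $y$ and its first $n-1$ derivatives. The task is to join two states while minimizing the worst violation of two-sided, time-varying bounds on $y$ and $u$. We prove that every stationary trajectory of every such task is globally optimal if and only if the system belongs to one of three families. Two become linear after the redefinition $\eta=h(y)$ or $z=\exp\int h(y)\,dt$. The third consists of the variation-diminishing systems. Any other system with an oscillatory linearization has a task with a nonglobal local minimum and a task with a disconnected feasible set. For the three families, an algorithm with no trust region reaches the global optimal value from any initial guess, provided the states of its iterates stay in a compact set.**

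***Index Terms*—Trajectory planning, Convex optimization, Global optimality, Variable redefinition, Disconjugacy**

## I. Introduction

An onboard planner should find a trajectory that respects the dynamics, the actuator limits and the obstacles whenever one exists. Convex optimization can meet this requirement, but most vehicle models are nonlinear. It is therefore a basic question which nonlinear dynamics retain the reliability of a convex problem.

Two approaches are in common use. Lossless convexification replaces the problem by one convex problem, often after a change of variables [1], [2]. Successive convexification solves a sequence of convex approximations [3], [4]. It applies much more widely, but its convergence theorems give only stationary points, and these may be infeasible [5]. Sufficient conditions for global optimality are known for convex-monotone systems [6], for certain problems with an invertible input-output map [7], and for some constrained monotone systems [8]. On the other hand, a waypoint problem for a pendulum can already have several local minima [9].

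Our starting point is the work of Liu [10] on a planar vehicle with bounded turn rate. Liu obtains convergence to a Karush-Kuhn-Tucker point without a trust region. His treatment of the dynamics has two ingredients. One is a redefinition of variables under which the input becomes a ratio of linear expressions. The other is the assumption that the vehicle never moves backward. Both appear to be special to that model, and one may hope that better substitutions would handle many other systems.

In this paper, we show that general forms of these two ingredients are the only sources of a global guarantee. The setting is an analytic, time-invariant, single-input system of any order in the normal form (1). The objective is the worst violation of arbitrary time-varying bounds on the input and output. We prove that stationarity always implies global optimality exactly when either one of two explicit redefinitions makes all constraints linear, or the system diminishes sign changes. Forward motion is an instance of the latter property. To our knowledge, no necessary and sufficient condition of this kind was known.

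The two redefinitions are classical. Our sufficiency proof for variation-diminishing systems adapts the alternation argument of total positivity and nonlinear Chebyshev approximation [11], [12]; see [13] for variation diminution in systems theory. The main new result is that the list is complete. Its proof turns a single oscillation of a single linearization into an identity that determines the form of the dynamics everywhere.

Section II states the problem. Section III treats the three families, and Sec. IV shows that there are no others. An iterative algorithm is analyzed in Sec. V. Section VI applies the results to vehicles and oscillators, and Sec. VII concludes. The longer proofs are in the appendices.

## II. Problem statement

We consider the dynamics

$$y^{(n)}=g(x,u):=a(x)+b(x)u,\qquad x=(y,\dot y,\ldots,y^{(n-1)}),\tag{1}$$

with scalar output $y$ and scalar input $u$. This is the normal form of a system whose output has full relative degree. The independent variable $t$ may be time or a downrange coordinate. The following assumption is in force throughout.

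*Assumption 1:* The functions $a$ and $b$ are real analytic on $X=I\times\mathbb R^{n-1}$, where $I$ is an open interval, and $b>0$.

A *trajectory* is an $I$-valued function $y\in W^{n,\infty}$ on a compact interval. It determines its input $u\in L^\infty$ through (1). Any two states can be joined by a trajectory, so trajectories can always be prolonged to prescribed end states. For any function $\phi$, we call $(\phi,\ldots,\phi^{(n-1)})$ its state. The linearization along $y$ is

$$L_y\phi=\phi^{(n)}-\sum_{k=1}^n g_{x_k}(x,u)\,\phi^{(k-1)}.\tag{2}$$

An output variation $\delta$ produces the first-order input variation $L_y\delta/b$.

### A. Constraints

The horizon $[t_0,t_f]$ and the end states are given:

$$x(t_0)=x^0,\qquad x(t_f)=x^f.\tag{3}$$

The output and input should satisfy

$$\underline y(t)\le y(t)\le\overline y(t),\tag{4}$$

$$\underline u(t)\le u(t)\le\overline u(t),\tag{5}$$

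where $\underline y\le\overline y$ are continuous and $\underline u\le\overline u$ are bounded and measurable. For a forward-moving vehicle, the corridor (4) describes obstacle avoidance once a passing side has been chosen for each obstacle.

### B. Optimal control problem

The worst violation of (4)-(5) is

$$V(y,u)=\operatorname*{ess\,sup}_{t}\ \max\{y-\overline y,\ \underline y-y,\ u-\overline u,\ \underline u-u\}.\tag{6}$$

We study

$$\text{Problem }\mathcal O:\quad\min_y\ J(y):=V(y,u)\quad\text{s.t. (1), (3)}.\tag{7}$$

A trajectory satisfying (3) is *feasible* if $J\le0$, and a negative value is a safety margin. An *instance* is a choice of horizon, end states and bounds.

Let $W_0$ be the space of $\delta\in W^{n,\infty}$ with zero state at both ends. Linearizing the dynamics at $y$ gives the convex problem

$$\text{Problem }\mathcal L(y):\quad\min_{\delta\in W_0}\ V(y+\delta,\ u+L_y\delta/b).\tag{8}$$

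We call $y$ *stationary* if $\delta=0$ solves Problem $\mathcal L(y)$. Suppose instead that some $\delta$ has the value $J(y)-d$ with $d>0$. Since $V$ is convex and Lipschitz,

$$J(y+\tau\delta)\le J(y)-\tau d+C\tau^2\tag{9}$$

for small $\tau>0$. Hence local minimizers are stationary.

A *trap* is a stationary trajectory that is not a global minimizer. The system is *trap-free* if no instance has a trap.

We also use a stronger notion of failure. Give trajectories the topology of uniform convergence of states. A *pocket* is a relatively open and closed subset of a set $\{J\le c\}$, $c\ge0$, on which $J$ attains a minimum larger than $\inf J$. A minimizer over a pocket is a nonglobal local minimizer, and therefore a trap. Moreover, widening all bounds by $c$ gives an instance whose feasible set is disconnected.

*Remark 1:* Being trap-free is a property of the dynamics, required for all bounds. Our counterexamples use narrow, time-varying bounds. We do not classify the systems that are free of traps for one fixed input range.

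## III. Three families of trap-free dynamics

### A. Redefining the variables

Let $h:I\to\mathbb R$ be analytic with $h'\ne0$ everywhere. The system is of *type A* if, for some such $h$ and some constants, $\eta=h(y)$ satisfies

$$\eta^{(n)}=c+\sum_{k=0}^{n-1}c_k\eta^{(k)}+u\,(\ell_0+\ell_1\eta).\tag{10}$$

It is of *type B* if $z(t)=\exp\int_{t_0}^th(y)\,ds$ satisfies

$$z^{(n+1)}=\sum_{k=0}^{n}c_kz^{(k)}+u\,(\ell_0z+\ell_1\dot z).\tag{11}$$

In both cases $h'b=\ell_0+\ell_1h$. Thus the coefficient of $u$ has a fixed sign, and $b$ depends on $y$ alone. As in [10], the input is a ratio of affine expressions in the new variable.

*Lemma 1:* For a system of type A or B, the feasible set is convex in $\eta$ or $z$, respectively, and the system is trap-free.

*Proof:* After denominators are cleared, (3)-(5) and $y\in I$ are linear conditions on $\eta$, or on $z>0$. This proves convexity.

Suppose $J(\tilde y)<J(y)$, and interpolate linearly from $y$ to $\tilde y$ in the new variable. The end states are preserved. At each $t$, both $h(y)$ and $u$ are ratios of affine functions of the interpolation parameter, with nonvanishing denominators. The initial velocity $\delta\in W_0$ of the interpolation therefore satisfies

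$$\delta=\kappa_1(\tilde y-y),\qquad L_y\delta/b=\kappa_2(\tilde u-u),$$

where $\kappa_1(t),\kappa_2(t)$ lie between two positive constants. By pointwise convexity in (6), a small positive multiple of $\delta$ has value below $J(y)$ in (8). Hence $y$ is not stationary. ■

### B. Diminishing sign changes

A function $f$ has the *pattern* $[i,j]$ if there are sets $E_i<\cdots<E_j$ of positive measure with $(-1)^kf>0$ on $E_k$. The condition is empty if $j<i$. For Lipschitz $f$, Rolle's argument gives

$$f\text{ has the pattern }[i-1,j]\ \Longrightarrow\ \dot f\text{ has the pattern }[i,j].\tag{12}$$

The system is *variation diminishing* if, for any two trajectories on a common interval and all $i\le j$,

$$\tilde y-y\text{ has the pattern }[i-n,j]\ \Longrightarrow\ \tilde u-u\text{ has the pattern }[i,j].$$

It is *oscillatory* if, along some trajectory, a nonzero solution of $L_y\phi=0$ has $n$ distinct zeros.

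We use the following theorem of Pólya and Hartman [14], [15]; see also [16], [17]. *Let $L$ be a monic linear differential operator of order $n$ with locally bounded measurable coefficients on an open interval. If no nonzero solution of $L\phi=0$ has $n$ distinct zeros, then on every compact subinterval*

$$L=\rho_n\frac d{dt}\rho_{n-1}\cdots\frac d{dt}\rho_0,\tag{13}$$

*with positive Lipschitz functions $\rho_k$, where $\rho_k\in W^{n-k,\infty}$.* Since trajectories can be prolonged, (13) applies to every $L_y$ of a nonoscillatory system.

*Lemma 2:* An oscillatory system has a trajectory with polynomial input and a solution $\phi$ of $L_y\phi=0$ with simple interior zeros $t_1<\cdots<t_n$, such that every solution vanishing at $t_1,\ldots,t_{n-1}$ is a multiple of $\phi$.

*Proof:* See Appendix A. ■

*Lemma 3:* A system is variation diminishing if and only if it is nonoscillatory and trap-free.

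*Proof:* See Appendix B. ■

The next lemma gives a convenient sufficient condition.

*Lemma 4:* Suppose there are smooth state coordinates $\zeta_1=y,\zeta_2,\ldots,\zeta_n$, ranging over a product of intervals, in which

$$\dot\zeta_k=f_k(\zeta_k,\zeta_{k+1}),\qquad\partial f_k/\partial\zeta_{k+1}>0,\qquad\zeta_{n+1}:=u.\tag{14}$$

Then the system is variation diminishing.

*Proof:* The differences between two trajectories satisfy $\Delta\dot\zeta_k=\alpha_k\Delta\zeta_k+\beta_k\Delta\zeta_{k+1}$, with $\alpha_k$ bounded and $\beta_k>0$. Apply (12) to $e^{-\int\alpha_k}\Delta\zeta_k$ for $k=1,\ldots,n$. ■

## IV. Exact classification: excluding all other dynamics

We first identify a mechanism that creates pockets. Let $n\ge2$, and fix a trajectory on $[\alpha,\beta]$ with state $x^\circ(\cdot)$ and input $u^\circ$. For small $p\in\mathbb R^d$, define $y_p$ by integrating (1) backward from $\beta$ with input $u^\circ$, in one of two ways.

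(I) Here $d=n$, and the terminal state is $x^\circ(\beta)+p$.

(II) Here $d=n-1$, the terminal state is $x^\circ(\beta)$, and $y_p^{(n-1)}$ jumps by $p_j$ at given times $s_1<\cdots<s_d<\beta$.

Choose times $t_1<\cdots<t_d$ in $[\alpha,\beta]$, with $t_d<s_1$ in case (II), and set

$$F(p)=(y_p(t_1),\ldots,y_p(t_d)).\tag{15}$$

We say that $F$ has a *fold* if $\ker F'(0)$ is a line $\mathbb Re$ and $F''(0)(e,e)$ is not in the range of $F'(0)$.

*Lemma 5:* If some map (15) has a fold, then some instance has a pocket.

*Proof:* See Appendix C. ■

For an oscillatory system, many of the maps (15) are singular. Requiring that none of these singularities be a fold is extremely restrictive.

*Theorem 1:* Under Assumption 1, an oscillatory system that is neither of type A nor of type B has an instance with a pocket.

*Proof:* See Appendix D. ■

We can now state the main result.

*Theorem 2:* Under Assumption 1, system (1) is trap-free if and only if it is of type A, of type B, or variation diminishing.

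*Proof:* Sufficiency follows from Lemmas 1 and 3. Conversely, let the system be trap-free. If it is nonoscillatory, it is variation diminishing by Lemma 3. If it is oscillatory, it is of type A or B by Theorem 1, because every pocket contains a trap. ■

*Corollary 1:* Under Assumption 1, suppose the system is oscillatory and of neither type A nor type B. Then some instance has a feasible set that is not a continuous image of any convex set. A nonreal eigenvalue at one equilibrium suffices for the system to be oscillatory.

*Proof:* Theorem 1 gives a disconnected feasible set, whereas continuous images of convex sets are connected. A nonreal eigenvalue gives a linearized solution with infinitely many zeros. ■

*Remark 2:* Corollary 1 excludes every continuous convex parametrization of the feasible set, including those with additional variables. It does not exclude relaxations that are exact only at the optimum of a particular objective.

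*Remark 3:* The choice of objective matters. Suppose we minimize the tracking cost $\int(y-y_c)^2dt$ subject to (3)-(5). If every feasible trajectory that solves its own linearized problem is globally optimal, for all bounds and all $y_c\in L^2$, then $g$ is affine in $x$.

To see this, let $y,\tilde y$ start at arbitrary states and have the same constant input on a short interval $S$. Prolong them to common end states, and take bounds that admit both and fix the input on $S$. Let $\nu$ be supported in $S$ and orthogonal to all solutions of $L_y\phi=0$. Then $y$ solves its linearized problem for $y_c=y+M\nu$, for every real $M$. Global optimality forces $\int\nu(\tilde y-y)\,dt=0$. Hence $L_y(\tilde y-y)=0$ on $S$, which reads $g(\tilde x,u)-g(x,u)=g_x(x,u)(\tilde x-x)$.

## V. An iterative algorithm with guaranteed global convergence

### A. The algorithm

The following method is the minimax iteration of Osborne and Watson [18], applied to Problem $\mathcal O$. It uses a line search, and its subproblems have no trust-region constraint.

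*Algorithm 1:*

1) Set $k=0$ and choose any trajectory $y_0$ satisfying (3).
2) Solve Problem $\mathcal L(y_k)$. Denote a solution by $\delta_k$ and the optimal value by $J(y_k)-d_k$. If $d_k=0$, stop.
3) Take the largest $\tau_k\in\{1,\frac12,\frac14,\ldots\}$ for which $y_{k+1}=y_k+\tau_k\delta_k$ is a trajectory and $J(y_{k+1})\le J(y_k)-\tau_kd_k/2$.
4) Increase $k$ by one and return to step 2.

The sublevel sets of Problem $\mathcal L(y_k)$ are bounded in $W^{n,\infty}$, because (6) bounds $L_{y_k}\delta$. They are also weak-* closed, so $\delta_k$ exists. Step 3 terminates by (9).

### B. Convergence analysis

*Assumption 2:* The states of the iterates stay in a compact subset of $X$.

The inputs $u_k$ are uniformly bounded, since $J(y_k)\le J(y_0)$. By Gronwall's inequality, Assumption 2 is therefore automatic if $I=\mathbb R$ and $a,b$ grow at most linearly.

*Theorem 3:* Under Assumptions 1-2, if the system is of type A, of type B, or variation diminishing, then Algorithm 1 stops at a global minimizer or $J(y_k)\to\inf J$. For every other system satisfying Assumption 1, it stops at a nonoptimal trajectory for some instance and initial guess.

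*Proof:* The last statement and the case of finite termination follow from Theorem 2.

Otherwise $J(y_k)$ decreases to a limit $J_\infty$, since $V$ is bounded below. The $\delta_k$ are uniformly bounded in $W^{n,\infty}$, so (9) holds with one constant $C$ for all $\tau$ up to some $\tau_*\in(0,1]$. Hence $\tau_k\ge\frac12\min\{\tau_*,d_k/(2C)\}$, and $d_k\to0$.

Along a subsequence, the states converge uniformly and the inputs converge weak-*. Since (1) is affine in $u$, the limit is a trajectory $y$ with the limiting input $u$, and $J(y)\le J_\infty$.

Suppose $J_\infty>\inf J$. Then there is $\delta\in W_0$ with $V(y+\delta,\hat u)<J_\infty$, where $\hat u=u+L_y\delta/b$. Indeed, take $\delta=0$ if $J(y)<J_\infty$, and use Theorem 2 otherwise. Let $\hat\delta_k$ have zero initial state and produce the first-order input variation $\hat u-u_k$ along $y_k$. By the Arzelà-Ascoli theorem and uniqueness for the limiting linear equation, the states of $\hat\delta_k$ converge uniformly to the state of $\delta$. Polynomial corrections tending to zero put $\hat\delta_k$ in $W_0$. Their values in Problem $\mathcal L(y_k)$ then tend to $V(y+\delta,\hat u)<J_\infty$. This contradicts $d_k\to0$. ■

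In particular, under the hypotheses of the first statement, a feasible trajectory is found in finitely many iterations whenever one with a positive margin exists. We make no claim about the rate of convergence.

## VI. Examples

### A. Planar vehicles

Consider the vehicle of [10] with heading $|\theta|<\pi/2$. Let $t$ be the downrange coordinate and $u$ the curvature. With Liu's variable $s=\sin\theta$,

$$\dot y=s/\sqrt{1-s^2},\qquad\dot s=u.$$

This has the form (14), so the system is trap-free. It is of neither type A nor type B, because $b=(1+\dot y^2)^{3/2}$ depends on $\dot y$.

Next, let the vehicle travel around a center, with $t$ the polar angle and $y$ the reciprocal radius. Then

$$\ddot y=-y+(1+\dot y^2/y^2)^{3/2}u.$$

A circular motion has eigenvalues $\pm i$, and $b$ depends on $\dot y$. By Theorem 1, winding corridors can have pockets.

Finally, keep $|\theta|<\pi/2$ and the downrange coordinate, but let the bounded input be the derivative of curvature with respect to arc length. Now $n=3$, $\ddot s=u/\sqrt{1-s^2}$, and $b=(1+\dot y^2)^2$. Along $s=\frac12\sin t$, the variation $\varsigma=\dot\phi\cos^3\theta$ of $s$ satisfies

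$$\ddot\varsigma+\frac{s^2}{1-s^2}\,\varsigma=0.$$

An eventually positive solution would be concave and nondecreasing, and the equation would then force $\dot\varsigma\to-\infty$. So $\dot\phi$ changes sign infinitely often when it is not identically zero. Constants also solve $L_y\phi=0$, and subtracting a suitable one gives three zeros. Thus this steering-rate model has pockets despite forward motion.

### B. Oscillators

The pendulum $\ddot y+d\dot y+\sin y=u$, with $d\ge0$, is trap-free exactly when $d\ge2$.

For $d\ge2$, differences of trajectories satisfy $\Delta u=\Delta\ddot y+d\,\Delta\dot y+q(t)\Delta y$ with $|q|\le1$. Removing the factor $e^{-dt/2}$ turns the homogeneous equation into $\ddot\phi=(d^2/4-q)\phi$, whose nonzero solutions have at most one zero. Then (12)-(13) give variation diminution.

For $d<2$, the origin has nonreal eigenvalues. When $n=2$, both (10) and (11) make $\ddot\eta$ a polynomial in $\eta=h(y)$ and $\dot\eta$ that is affine in $\dot\eta$. For the pendulum this forces $h''=0$, and the sine term then excludes both types.

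The same comparison shows that

$$\ddot y+ky\dot y+y^3+y=u$$

is trap-free exactly when $k=\pm3$. For $k=3$, the classical substitution $y=\dot z/z$ gives $\dddot z+\dot z=uz$. Every other nearby value of $k$ gives pockets.

## VII. Conclusions

For analytic systems of the form (1), we have determined when all stationary trajectories of all corridor problems minimize the worst constraint violation. The system must diminish sign changes or become linear under one of two redefinitions. For an oscillatory system outside these two types, no other continuous change of variables can make all feasible sets convex. Systems with several inputs, bounds on intermediate states, and a fixed input range remain to be classified.

## Appendix A: Proof of Lemma 2

Prolong the trajectory so that $n$ zeros of a nonzero solution $\phi$ are interior. Zeros are isolated, since the state of $\phi$ would vanish at an accumulation point. Choose a solution $\phi_1$ that is nonzero at these $n$ points. For one sign of small $\epsilon$, passing to $\phi+\epsilon\phi_1$ splits at least half of the zeros without a sign change into two sign changes each. The existing sign changes persist. We thus obtain $n$ sign changes.

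They persist when the input is replaced by a polynomial close to it in $L^1$. All solutions are then analytic. Those with a multiple zero lie in a one-parameter family of subspaces of codimension two, which is a null set. We may therefore assume that $\phi$ has $n$ simple zeros.

Evaluations at these zeros are linearly dependent functionals on the solution space. Let $T$ be a minimal dependent set of zeros, of size $r\ge2$. The space $Z$ of solutions vanishing on $T$ has dimension $n-r+1$. By minimality, dropping the condition at $\max T$ does not change $Z$.

By analyticity, the Wronskian of $Z$ is nonzero at some point to the left of $\max T$ and outside $T$. On a short interval about that point, a nonzero member of $Z$ has at most $n-r$ zeros, counted with multiplicity. The nonzero members with $n-r$ simple zeros there form a nonempty open set, and each is determined by those zeros up to a factor. The members whose zeros on $T$ are simple form a dense open set, because $\phi$ is one of them. Any member of both sets proves the lemma.

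## Appendix B: Proof of Lemma 3

**Variation diminution excludes oscillation.** Otherwise take $\phi$ from Lemma 2. Displacing the initial state and keeping the input gives $\tilde y-y=\epsilon\phi+o(\epsilon)$, with at least $n$ sign changes, while $\tilde u-u=0$. This violates the definition with $i=j$.

**Variation diminution excludes traps.** Suppose $y$ is stationary and $J(\tilde y)=J(y)-\gamma$ with $\gamma>0$.

*1) Multipliers.* The function $V$ is convex and continuous on $C\times L^\infty$. By the Hahn-Banach theorem, it has a subgradient $(\mu,\nu)$ at $(y,u)$ with

$$\int\delta\,d\mu+\nu(L_y\delta/b)=0\qquad(\delta\in W_0).$$

This subgradient is nonzero, since $(y,u)$ does not minimize $V$.

For $q\in L^\infty$, let $\delta_q$ solve $L_y\delta_q=bq$ with zero initial state. The functional $\nu(q)+\int\delta_q\,d\mu$ vanishes whenever the terminal state of $\delta_q$ does, so it is a linear function of that state. Hence $\nu$ has a bounded density, which we write as $-b\psi$. Then

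$$\int\psi L_y\delta\,dt=\int\delta\,d\mu\qquad(\delta\in W_0).\tag{B1}$$

Let $0\le\chi\le1$ be continuous. Adding $\chi(\tilde y-y\pm\gamma)$ to the first argument of $V$, or $\chi(\tilde u-u\pm\gamma)$ to the second, does not increase $V$. The subgradient is nonpositive on all these directions. Therefore

$$\pm(y-\tilde y)\ge\gamma\ \text{ on }\operatorname{supp}\mu^\pm,\qquad\pm(\tilde u-u)\ge\gamma\ \text{ a.e. on }\{\pm\psi>0\}.\tag{B2}$$

The supports of $\mu^+$ and $\mu^-$ thus have positive distance from each other and from $t_0,t_f$. Also $\psi\not\equiv0$, since otherwise (B1) would give $\mu=0$ as well.

*2) Counting signs.* By (13) and (B1), the functions

$$\psi_n=\rho_n\psi,\qquad\psi_k=-\rho_k\dot\psi_{k+1}\quad(1\le k<n)$$

satisfy $\mu=-\rho_0\,d\psi_1$. Here $\psi_1$ has bounded variation and the others are Lipschitz. Since $\mu$ changes sign finitely often, $\psi_1$ is piecewise monotone, and by induction so is every $\psi_k$. The zero set of $\psi$ is therefore a finite union of points and intervals.

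Take a maximal interval $[\alpha,\beta]$ of positive length on which $\psi\ne0$ a.e., and let $[i,j]$ be the longest pattern of $\psi$ there. If $\alpha>t_0$, all $\psi_k$ vanish just to the left of $\alpha$. If $\beta<t_f$, they vanish just to the right of $\beta$.

If $f$ has a nonempty pattern $[i',j']$, then $-df$ has the pattern $[i',j'-1]$. If $f$ starts from zero, the lower index improves to $i'-1$. If $f$ returns to zero, the upper index improves to $j'$. Apply this $n$ times and use (B2). On $[\alpha,\beta]$, the function $y-\tilde y$ has the pattern $[i-n,j]$, except that the first $n$ signs may be missing if $\alpha=t_0$, and the last $n$ may be missing if $\beta=t_f$.

*3) The ends of the horizon.* At such an end, $y-\tilde y$ has zero state. Its interpolating polynomial at $n$ points tending to that end therefore tends to zero. Add this polynomial to $\tilde y$, together with a small polynomial of prescribed signs at those points, using a fixed smooth cutoff. In this way, an arbitrarily small $W^{n,\infty}$ change of $\tilde y$ supplies all the missing signs and preserves the signs in (B2).

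Variation diminution does not require equal end states. It now gives $u-\tilde u$ the pattern $[i,j]$ on $[\alpha,\beta]$. By (B2), $-\psi$ has this pattern. This is impossible, because $\psi$ starts with sign $(-1)^i$ and changes sign exactly $j-i$ times.

**The converse.** Let the system be nonoscillatory and trap-free. Suppose that on $[\alpha,\beta]$ the difference $\Delta y=\tilde y-y$ has the pattern $[i-n,j]$, but $\Delta u$ lacks $[i,j]$.

By successively taking maximal intervals, split $[\alpha,\beta]$ into consecutive, possibly empty, intervals $E_i,\ldots,E_j$ with $(-1)^k\Delta u\le0$ a.e. on $E_k$. Subtract $(-1)^k\gamma$ from $\tilde u$ on $E_k$, keeping the initial state. For small $\gamma>0$, the pattern of $\Delta y$ persists at points where $|\Delta y|\ge\gamma$, and $|\Delta u|\ge\gamma$ a.e.

Prolong both trajectories to common end states. Center the bounds at $\tilde y$ and $\tilde u$, with half-widths $(|\Delta y|-\gamma)_+$ and $(|\Delta u|-\gamma)_+$. Then $J(\tilde y)\le0<\gamma=J(y)$, so some $\delta$ has value below $\gamma$ in Problem $\mathcal L(y)$.

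This $\delta$ has the sign of $\Delta y$ wherever $|\Delta y|\ge\gamma$, and $L_y\delta$ has the sign of $\Delta u$ a.e. on $[\alpha,\beta]$. By (12)-(13), $L_y\delta$ has the pattern $[i,j]$ there. This contradicts its signs on the $E_k$.

## Appendix C: Proof of Lemma 5

In suitable local coordinates, a fold is the map $(p_1,\ldots,p_{d-1},p_d^2)$ [19]. There are thus distinct regular points $p^+,p^-$, arbitrarily close to zero, with $F(p^+)=F(p^-)$. Label them so that $y_{p^+}(t_*)>y_{p^-}(t_*)$ at some time $t_*$. Choose a small $r>0$ such that $F(p)\ne F(p^+)$ for $0<|p-p^+|\le r$.

In case (I), put $y^\pm=y_{p^\pm}$. In case (II), define $y^\pm$ by the same backward integration, but replace each jump by the equation $y^{(n)}=p_j^\pm/\sigma$ on the window $[s_j,s_j+\sigma]$. For small $\sigma$, their inputs differ from $u^\circ$ by at most $K/\sigma$ on the windows, where $K=O(|p^+|+|p^-|)$.

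For a small $\epsilon>0$, impose

$$y(t_i)=F_i(p^+)\quad(1\le i\le d),\qquad y(t_*)\le y_{p^+}(t_*)-\epsilon.\tag{C1}$$

Also impose $|u-u^\circ|\le K/\sigma$ on the windows, if any, and $u=u^\circ$ elsewhere. Let $J_0$ be the worst violation of these conditions by a trajectory on $[\alpha,\beta]$. In case (II), consider only trajectories ending at $x^\circ(\beta)$.

Let $p(y)$ be the terminal displacement in case (I), and the vector of increments of $y^{(n-1)}$ over the windows in case (II). Define

$$\mathcal U=\{y:\ J_0(y)\le2\epsilon,\ |p(y)-p^+|\le r\}.$$

On $\mathcal U$ we have $\|u-u^\circ\|_{L^1}\le dK+2\epsilon(\beta-\alpha)$, so the states stay uniformly close to $x^\circ(\cdot)$. Across a window, the state changes by $p_j(y)e_n+O(\sigma)$, where $e_n$ is the last coordinate vector. Gronwall's inequality gives

$$\|y-y_{p(y)}\|_\infty\le C(J_0(y)+\sigma),$$

with $C$ independent of $\epsilon$ and $\sigma$. If $\Theta(p)$ denotes the worst violation of (C1) by $y_p$, it follows that

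$$(1+C)J_0(y)\ge\Theta(p(y))-C\sigma\qquad(y\in\mathcal U).\tag{C2}$$

On the sphere $|p-p^+|=r$, $\Theta$ has a positive lower bound independent of $\epsilon$. For small $\epsilon$ and $\sigma$, no member of $\mathcal U$ has $p(y)$ on this sphere. Hence $\mathcal U$ is open and closed in $\{J_0\le2\epsilon\}$.

Fix such an $\epsilon$, smaller than $y_{p^+}(t_*)-y_{p^-}(t_*)$. The function $\Theta$ is positive on the whole closed ball. By (C2), $J_0$ has a positive lower bound on $\mathcal U$, uniformly for small $\sigma$. Meanwhile $J_0(y^+)\to\epsilon$ and $J_0(y^-)\to0$ as $\sigma\to0$. Fix $\sigma$ so that $y^+\in\mathcal U$ and $J_0(y^-)<\inf_{\mathcal U}J_0$. This infimum is attained, by uniform compactness of the states and weak-* compactness of the inputs.

It remains to produce an instance. Enlarge the horizon slightly on the left, and in case (I) also on the right. Prolong all members of $\mathcal U\cup\{y^-\}$ to common end states, with uniformly bounded states and inputs. Use the input bounds $\pm M$ on the added intervals. Let $\overline y$ be the minimum of $M$ and the functions $c+M|t-t'|$, one for each upper bound $y(t')\le c$ in (C1). Define $\underline y$ symmetrically.

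For large $M$ these are admissible bounds. We have $J\ge J_0$ for every trajectory, with equality for the chosen prolongations. The trajectories with $J\le2\epsilon$ whose restrictions lie in $\mathcal U$ therefore form a pocket.

## Appendix D: Proof of Theorem 1

Suppose the system is oscillatory and has no pocket. Then $n\ge2$, and by Lemma 5 no map (15) has a fold. Take the trajectory and the solution of Lemma 2, and shift time so that $t_n=0$. Let $x^*$ and $v^*$ be their states at time zero. Thus $v_1^*=0$ and $v_2^*\ne0$.

### Step 1: A field of accelerations

Fix an input on an interval ending at zero, and fix $n-1$ negative times. Let $G(x)$ list the outputs at these times of the solution with state $x$ at time zero. Where $G$ is a submersion, we call its level sets *past curves*. By time invariance, the forward flow of (1) carries past curves to past curves.

Let $W$ be a small open box around $(x^*,v^*)$, and use the polynomial input of Lemma 2. For $(x,v)\in W$, linearize along the solution with state $x$ at time zero. The linearized solution with state $v$ has simple zeros near $t_1,\ldots,t_{n-1}$, depending analytically on $(x,v)$. These times define a past curve through $x$ with tangent $v$. Write it as

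$$x+\epsilon v+\tfrac12\epsilon^2A(x,v)+O(\epsilon^3),$$

with its second coordinate affine in $\epsilon$. Then $A$ is analytic on $W$ and homogeneous of degree two in $v$.

If $v_1=0$, the map $(G,x_1)$ is of the form (I), and it has a fold unless $A_1=0$. Hence $A_1/v_1$ is analytic. Replacing $A$ by $A-(A_1/v_1)v$ only reparametrizes the curves, so we may assume

$$A_1\equiv0.\tag{D1}$$

### Step 2: The acceleration does not depend on the past

Use construction (II) with zero input on a short interval $[0,\beta]$, base state $x$ at time zero, and $0\le s_1<\cdots<s_{n-1}<\beta$. Let $P(p)$ be the state of $y_p$ just before time zero. The columns of $P'(0)$ are $-Y(s_j)$, where $Y(s)=\Phi(0,s)e_n$ and $\Phi$ is the linearized transition matrix. The form of (1) gives

$$Y^{(k)}(0)\equiv(-1)^ke_{n-k}\pmod{e_{n-k+1},\ldots,e_n},\qquad0\le k<n.$$

By divided differences, the $Y(s_j)$ are independent when the $s_j$ are small. Their annihilator $\xi$, normalized by $\xi_1=1$, tends to $dx_1$ as the $s_j$ tend to zero.

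The $(n-1)$st derivative of $\xi\cdot Y(s)$ is nonzero near zero, so its $n-1$ zeros $s_j$ are simple. Consequently, every nearby pair $(x',\xi')$ arises from nearby times $s_j'$. If $s_1>0$, then $s_1'>0$. If $s_1=0$ and $\xi'_n=0$, then $s_1'=0$.

Consider any past curve through $x$, with velocity $v\in\ker\xi$ and acceleration $\tilde A$. Let $P'(0)e=v$ and $F=G\circ P$. Then $\ker F'(0)=\mathbb Re$. Since $G''(v,v)+G'\tilde A=0$,

$$F''(0)(e,e)=G'\big(P''(0)(e,e)-\tilde A\big).$$

The range of $F'(0)$ is $G'(\ker\xi)$, and $\ker G'=\mathbb Rv\subset\ker\xi$. The absence of a fold therefore means

$$\xi\cdot\tilde A=\xi\cdot P''(0)(e,e).\tag{D2}$$

The right side does not depend on the past.

First take $x=x^*$ and small $s_j$ with $s_1>0$. Then $\ker\xi$ contains a vector $v$ with $(x^*,v)\in W$. For every nearby pair $(x',v')$, (D2) is available for a nonempty open set of covectors annihilating $v'$. This proves:

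(a) On a nonempty open set $W'\subset W$, every past curve through $x$ with velocity $v$ has acceleration $A(x,v)$ modulo $v$.

Next let $n\ge3$ and take $s_1=0$. Now $P(p)=-p_1e_n+P(0,p_2,\ldots,p_{n-1})$. The right side of (D2) is thus unchanged when a multiple of $e_n$ is added to $v$. The vectors $v$ and $e_n$ are independent, since $v_2\ne0$. The same argument gives $\partial A/\partial v_n\in\operatorname{span}(v,e_n)$ on a nonempty open set. By (D1) and analyticity:

(b) If $n\ge3$, then $A_1,\ldots,A_{n-1}$ are independent of $v_n$ on $W$.

### Step 3: A transport identity

For a constant input $u$, let

$$D=\sum_{k=1}^n\big(x_{k+1}\partial_{x_k}+v_{k+1}\partial_{v_k}\big),\qquad x_{n+1}:=g,\quad v_{n+1}:=g_xv.$$

This is differentiation along (1) and its linearization.

Transport a past curve by the flow. Its first and second output variations satisfy $L_y\phi=0$ and $L_y\chi=g_{xx}(v,v)$, where $v$ is the state of $\phi$. By (a), the state of $\chi$ remains equal to $A$ modulo $v$ while $(x,v)\in W'$. Differentiating at time zero gives a scalar $\omega$ such that

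$$A_{k+1}=DA_k+\omega v_k\quad(1\le k\le n),\qquad A_{n+1}:=g_xA+g_{xx}(v,v).\tag{D3}$$

Since $v_2\ne0$, the equation for $k=2$ defines $\omega$ analytically on $W$, and (D3) extends to $W$ for all $u$. The equation for $k=1$ reads $A_2=\omega v_1$. Hence $\omega$ is independent of $u$ and homogeneous of degree one in $v$. Solving the recursion gives

$$A_{k+1}=\sum_{j=1}^k\binom kj(D^{j-1}\omega)\,v_{k+1-j},\qquad g_{xx}(v,v)=A_{n+1}-\sum_{k=1}^ng_{x_k}A_k.\tag{D4}$$

By Leibniz's rule, the identity for $g_{xx}$ is equivalent to

$$g_{xx}(v,v)=L_y(\lambda\phi),\qquad\dot\lambda=\omega.\tag{D5}$$

In other words, $y+\epsilon\phi+\frac12\epsilon^2\lambda\phi$ solves (1) up to $O(\epsilon^3)$. This property survives an output change $\eta=h(y)$, with $\omega$ replaced by

$$\omega+D\big((h''/h')\,v_1\big).\tag{D6}$$

The next two steps show that (D5) holds with

$$\omega=m(x_1)v_1+D(R(x_1)v_1),\tag{D7}$$

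where $R$ is analytic on the whole output interval.

### Step 4: The case $n\ge3$

Say that a function has order at most $r$ if it depends only on $x_1,\ldots,x_r,v_1,\ldots,v_r$. For $k<n$, (D3) shows that $DA_k$ is independent of $u$. By (b), its coefficient of $u$ is $b\,\partial A_k/\partial x_n$. Thus $A_1,\ldots,A_{n-1}$ have order at most $n-1$.

Suppose $A_1,\ldots,A_r$ have order at most $r$, where $3\le r<n$. Then so do $\omega=A_2/v_1$ and, by (D3), the functions $DA_k$ with $k<r$. The coefficients of $x_{r+1}$ and $v_{r+1}$ in $DA_k$ must vanish, so these $A_k$ have order at most $r-1$. By induction, $\omega$ has order at most two.

The chain rule now gives

$$\partial_{v_n}D^{n-2}\omega=\omega_{v_2},\qquad\partial_{v_n}D^{n-1}\omega=\omega_{v_1}+(n-1)D\omega_{v_2}+g_{x_n}\omega_{v_2}.$$

Differentiate the second identity in (D4) with respect to $v_n$. The terms containing $g_{x_n}\omega_{v_2}$ cancel. Using $v_1\omega_{v_1}+v_2\omega_{v_2}=\omega$, we obtain

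$$2\,dg_{x_n}(v)=(n+1)\omega+(n-1)D(v_1\omega_{v_2}),\tag{D8}$$

where $d$ is the differential in $x$.

Differentiating with respect to $v_3$ gives $2g_{x_nx_3}=(n-1)v_1\omega_{v_2v_2}$. The left side is independent of $v$, and the right side vanishes at $v_1=0$. Hence $\omega_{v_2v_2}=0$. By homogeneity, $\omega=Q(x_1,x_2)v_1+R(x_1,x_2)v_2$, and (D8) becomes

$$2\,dg_{x_n}=\big[(n+1)Q+(n-1)(R_{x_1}x_2+R_{x_2}x_3)\big]dx_1+2nR\,dx_2.$$

This form is closed. Equality of mixed derivatives gives first $R_{x_2}=0$ and then $Q_{x_2}=R'$. This proves (D7). The formula $R=g_{x_nx_2}/n$ extends $R$ analytically to $I$.

### Step 5: The case $n=2$

Expand $\omega=\sum_{k\ge0}\omega_k(x)v_1^kv_2^{1-k}$, and set $\omega_k=0$ for $k<0$. Equation (D5) reads

$$g_{xx}(v,v)=2\omega v_2+v_1D\omega-g_{x_2}\omega v_1.$$

Comparing coefficients gives

$$(k+2)\omega_k+D\omega_{k-1}-(k-1)g_{x_2}\omega_{k-1}+(3-k)g_{x_1}\omega_{k-2}=r_k,\tag{D9}$$

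where $(r_0,r_1,r_2)=(g_{x_2x_2},2g_{x_1x_2},g_{x_1x_1})$ and $r_k=0$ for $k\ge3$.

For $k=0$, independence of $u$ gives $b_{x_2x_2}=0$, locally and hence on $X$. Since $b$ never vanishes, it depends only on $x_1$. After the output change with $h'=1/b$, we may assume $b=1$. This change preserves the absence of folds and, by (D6), the stated properties of $\omega$.

The coefficient of $u$ in equation $k+1$ of (D9) now shows that $\omega_k$ depends only on $x_1$. Equation $k=0$ gives $g_{x_2}=2\omega_0x_2+q(x_1)$. The coefficients of $x_2$ in equations $k=1$ and $k=3$ then give

$$\omega_0'=0,\qquad\omega_2'=4\omega_0\omega_2.$$

Equations $k=0,1,2$ extend $\omega_0,\omega_1,\omega_2$ analytically to the whole output interval. Thus $\omega_2$ vanishes either identically or nowhere. (Up to a constant factor, it is one of Tresse's classical invariants of a second-order equation [20].)

Put $\bar\omega=\omega_0v_2+\omega_1v_1$ and $\dot\lambda=\bar\omega$. The same three equations give, along every trajectory and every linearized solution,

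$$g_{xx}(v,v)=L_y(\lambda\phi)+4\omega_2\phi^2.$$

Take two consecutive zeros $t'<t''$ of the solution $\phi$ in Lemma 2. The map (I) for these times has no fold, so $L_y\chi=g_{xx}(v,v)$ has a solution vanishing at both. Then $\chi-\lambda\phi$ also vanishes at both, and $L_y(\chi-\lambda\phi)=4\omega_2\phi^2$. Multiply by the adjoint solution $\phi\,e^{-\int g_{x_2}}$ and integrate by parts:

$$\int_{t'}^{t''}\omega_2\,\phi^3\,e^{-\int g_{x_2}}\,dt=0.$$

Since $\phi$ has one sign on this interval, $\omega_2\equiv0$. Hence (D5) holds with $\bar\omega$, which has the form (D7) with $R=\omega_0$ and $m=\omega_1$.

### Step 6: The two redefinitions

Solve $h''=-Rh'$ with $h'\ne0$, and use $h(y)$ as the output. By (D6)-(D7), identities (D4)-(D5) hold on an open set with $\omega=m(x_1)v_1$, for a new function $m$. For this $\omega$, the sums in (D4) satisfy

$$\partial_{v_n}A_{n+1}=(n+1)mv_1,\qquad\partial_{v_{n-1}}A_n=nmv_1,$$

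$$\partial_{v_{n-1}}A_{n+1}=\tbinom n2D(mv_1)+nmv_2+(n-1)m'x_2v_1.$$

No other $A_k$ contributes to these derivatives of (D4). With $N=\binom{n+1}2$, we obtain

$$2\,dg_{x_n}=(n+1)m\,dx_1,$$

$$2\,dg_{x_{n-1}}=Nm\,dx_2+\big[(N-1)m'x_2-nm\,g_{x_n}\big]dx_1.$$

The first identity gives $g_{x_nx_2}=0$. Closedness of the second then gives $Nm'=(N-1)m'$. Hence $m$ is constant.

*Case 1: $m=0$.* By (D5) and analyticity, $g_{xx}=0$ everywhere. The coefficient of $u$ is affine and never vanishes, so it is independent of the unrestricted coordinates $x_2,\ldots,x_n$. This is type A.

*Case 2: $m\ne0$.* Multiplying the output by $-m/2$ makes $m=-2$. Write the output as $y=\dot z/z$, and let $\zeta_k=z^{(k)}/z$. Each $\zeta_k$ is $y^{(k-1)}$ plus a polynomial in lower derivatives. Thus $\zeta=(\zeta_1,\ldots,\zeta_n)$ is a global coordinate system, and (1) takes the form $\zeta_{n+1}=\Psi(\zeta,u)$, with $\Psi$ analytic and affine in $u$.

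For a linearized solution $\phi$, put $z_\epsilon=z\,(1+\epsilon\int_0^t\phi)$. Then

$$\dot z_\epsilon/z_\epsilon=y+\epsilon\phi-\epsilon^2\phi\int_0^t\phi+O(\epsilon^3).$$

By (D5), with $\lambda=-2\int_0^t\phi$, this solves (1) up to $O(\epsilon^3)$. Since $z_\epsilon(0)=z(0)$, each of $\zeta_1,\ldots,\zeta_{n+1}$ is affine in $\epsilon$ at time zero. Hence the Hessian of $\Psi$ in $\zeta$ vanishes on an open set of points and directions.

By analyticity, $\Psi$ is affine in $\zeta$ everywhere. Its coefficient of $u$ never vanishes, so it depends only on $\zeta_1$. Multiplying by $z$ gives (11), and the system is of type B. This completes the proof.

## References

[1] B. Açıkmeşe and S. R. Ploen, "Convex programming approach to powered descent guidance for Mars landing," *J. Guid. Control Dyn.*, vol. 30, no. 5, pp. 1353–1366, 2007.

[2] B. Açıkmeşe and L. Blackmore, "Lossless convexification of a class of optimal control problems with non-convex control constraints," *Automatica*, vol. 47, no. 2, pp. 341–347, 2011.

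[3] X. Liu and P. Lu, "Solving nonconvex optimal control problems by convex optimization," *J. Guid. Control Dyn.*, vol. 37, no. 3, pp. 750–765, 2014.

[4] Y. Mao, M. Szmuk, and B. Açıkmeşe, "Successive convexification of non-convex optimal control problems and its convergence properties," in *Proc. IEEE CDC*, 2016, pp. 3636–3641.

[5] D. Malyuta *et al.*, "Convex optimization for trajectory generation," arXiv:2106.09125, 2021.

[6] A. Rantzer and B. Bernhardsson, "Control of convex-monotone systems," in *Proc. IEEE CDC*, 2014.

[7] J. H. Baayen and K. Postek, "Global optimality in model predictive control via hidden invariant convexity," arXiv:2007.07062, 2020.

[8] H. Taghavian, R. Drummond, and M. Johansson, "When are selector control strategies optimal for constrained monotone systems?" arXiv:2312.08829, 2023.

[9] S. Yang, V. Guillemet, B. El Rawas, M. Unser, and C. N. Jones, "Exact finite-dimensional reduction of waypoint-constrained trajectory optimization for feedback-linearizable systems," arXiv:2611.41537, 2026.

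[10] X. Liu, "Convergence-guaranteed trajectory planning for a class of nonlinear systems with nonconvex state constraints," *IEEE Trans. Aerosp. Electron. Syst.*, doi:10.1109/TAES.2021.3131140.

[11] S. Karlin, *Total Positivity*. Stanford University Press, 1968.

[12] D. Braess, *Nonlinear Approximation Theory*. Springer, 1986.

[13] M. Margaliot and E. D. Sontag, "Revisiting totally positive differential systems: A tutorial and new results," *Automatica*, vol. 101, pp. 1–14, 2019.

[14] G. Pólya, "On the mean-value theorem corresponding to a given linear homogeneous differential equation," *Trans. Amer. Math. Soc.*, vol. 24, pp. 312–324, 1922.

[15] P. Hartman, "Unrestricted $n$-parameter families," *Rend. Circ. Mat. Palermo (2)*, vol. 7, pp. 123–142, 1958.

[16] A. Yu. Levin, "Non-oscillation of solutions of the equation $x^{(n)}+p_1(t)x^{(n-1)}+\cdots+p_n(t)x=0$," *Russian Math. Surveys*, vol. 24, no. 2, pp. 43–99, 1969.

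[17] W. A. Coppel, *Disconjugacy*, Lecture Notes in Mathematics 220. Springer, 1971.

[18] M. R. Osborne and G. A. Watson, "An algorithm for minimax approximation in the nonlinear case," *Comput. J.*, vol. 12, pp. 63–68, 1969.

[19] M. Golubitsky and V. Guillemin, *Stable Mappings and Their Singularities*. Springer, 1973.

[20] A. Tresse, *Détermination des invariants ponctuels de l'équation différentielle ordinaire du second ordre*. Leipzig: Hirzel, 1896.
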